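# The sharp remainder in the second-order sensitivity analysis of relaxed optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonnans, Pfeiffer and Serea expanded, up to $o(\theta^2)$, the value $V(\theta)$ of a relaxed optimal control problem with final-state constraints and possibly nonunique multipliers. We determine the size of the remainder under their qualification and strong second-order sufficient conditions. It is $O(\theta^{8/3})$ for $C^{2,1}$ data and $O(\theta^3)$ for $C^{3,1}$ data, and we find the optimal exponent for each Hölder class above $C^2$ and up to $C^{3,1}$. The expansion cannot be continued in general: for some polynomial data, the remainder divided by $\theta^3$ has no limit. For $C^{3,1}$ data and a qualified Lipschitz control interior to the control set, we also show that the second-order necessary conditions are equivalent to optimality up to a cubic error in the $L^2$ transportation distance.

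## 1 Formulation of the problem

### 1.1 Setting

We use the framework of [3]. The state equation and the problem are

$$\dot y_t=f(u_t,y_t,\theta)\ \text{ on }[0,T],\qquad y_0=y^0(\theta),$$

$$\operatorname{Min}\ \phi(y_T,\theta)\quad\text{s.t. }\ \Phi(y_T,\theta)\in K=\{0_{n_E}\}\times\mathbb R_-^{n_I}\subset\mathbb R^N,$$

where $u_t\in\mathbb R^m$, $y_t\in\mathbb R^n$ and $\theta\ge0$.

Throughout, $k\in(2,4]$ and the data $f,y^0,\phi,\Phi$ have **regularity $k$**. This means that they are locally $C^{2,k-2}$ if $k\le3$, and locally $C^{3,k-3}$ if $k>3$. We set

$$\kappa=\min(k-2,1),\qquad 
\gamma=\begin{cases}(2k+2)/3&\text{if }2<k\le3,\\ 4-4/k&\text{if }3\le k\le4.\end{cases}$$

We fix a control $\bar u$, feasible for $\theta=0$, its trajectory $\bar y$, and a radius $R$ with $r_0:=R-\|\bar u\|_\infty>0$. The analysis is local, so we discard the inactive inequality constraints. After subtracting a constant from $\phi$, the map $\Psi=(\phi,\Phi)$ vanishes at $(\bar y_T,0)$.

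The coordinates of $\mathbb R^{1+N}$ are numbered from $0$, and $e_0$ is the first basis vector. We put $\mathcal K=\mathbb R_-\times K$ and write $\mathcal K^\circ$ for its polar cone. The symbol $[t]$ stands for $(\bar u_t,\bar y_t,0)$. Derivatives of $\Psi$ are taken at $(\bar y_T,0)$, and those of $y^0$ at $0$.

### 1.2 Relaxation

We describe a Young measure on the closed ball $B_R$ by the law of the deviation $w=u-\bar u_t$. A **relaxed control** is thus a measurable family $\mu=(\mu_t)$ of probabilities on $U_t=B_R-\bar u_t$. Its trajectory $y[\mu,\theta]$ solves $\dot y_t=\int f(\bar u_t+w,y_t,\theta)\,d\mu_t(w)$ with $y_0=y^0(\theta)$. We write:

- ▷ $\iint F\,d\mu=\int_0^T\!\int F(t,w)\,d\mu_t(w)\,dt$,
- ▷ $\hat\mu_t=\int w\,d\mu_t(w)$ for the mean,
- ▷ $\|\mu\|=(\iint|w|^2d\mu)^{1/2}$, which is the transportation distance $d_2$ to the reference control,
- ▷ $G(\mu,\theta)=\Psi(y_T[\mu,\theta],\theta)$, so that $G_0$ is the cost.

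For $\eta>0$, the value function is

$$V(\theta)=\inf\big\{G_0(\mu,\theta):\ \Phi(y_T[\mu,\theta],\theta)\in K,\ \|y[\mu,\theta]-\bar y\|_\infty\le\eta\big\}.$$

### 1.3 Qualification and multipliers

Let the matrix $P_t$ solve $-\dot P_t=P_tf_y[t]$, $P_T=\Psi_y$. Define

$$h(t,w)=P_t\big(f(\bar u_t+w,\bar y_t,0)-f[t]\big),\qquad c=P_0y^0_\theta+\int_0^TP_tf_\theta[t]\,dt+\Psi_\theta .$$

Then $\lambda\cdot h$ is the increment of the Hamiltonian associated with $\lambda\in\mathbb R^{1+N}$. Let $h^\Phi$ denote the last $N$ components of $h$. The **qualification condition** of [3] reads:

**(Q)** The convex cone $\{r\iint h^\Phi d\mu:\ r\ge0,\ \mu\text{ a relaxed control}\}-K$ is dense in $\mathbb R^N$, or equivalently equal to $\mathbb R^N$.

An inequality such as $\lambda\cdot h\ge0$ is meant for almost all $t$ and all $w\in U_t$. The set of **Pontryagin multipliers** is

$$\Lambda=\{\lambda\in\mathcal K^\circ:\ \lambda_0=1,\ \lambda\cdot h\ge0\}.$$

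Applying (Q) to the basis vectors of $\mathbb R^N$ and their opposites gives

$$|\zeta|\le C\zeta_0\quad\text{whenever }\zeta\in\mathcal K^\circ\text{ and }\zeta\cdot h\ge0. \tag{1}$$

Hence $\Lambda$ is compact. When it is nonempty, we set

$$V_1=\max_{\lambda\in\Lambda}\lambda\cdot c,\qquad S=\{\lambda\in\Lambda:\lambda\cdot c=V_1\},\qquad \tilde c=c-V_1e_0 .$$

### 1.4 Second-order conditions

Put $b(t)=P_tf_u[t]$ and

$$Av=\int_0^Tb(t)v_t\,dt,\qquad g(t,w)=h(t,w)-b(t)w,\qquad q(t,w)=\tfrac12P_tf_{uu}[t]w^2 .$$

Let $E\subset\mathbb R^{1+N}$ be the range of $A$. It is finite-dimensional, so $A$ has a linear right inverse $E\to L^\infty$. We have $\zeta\in E^\perp$ if and only if $\zeta\cdot b=0$, and then $\zeta\cdot h=\zeta\cdot g$. Since $B_{r_0}\subset U_t$, every $\lambda\in\Lambda$ belongs to $E^\perp$ and satisfies $\lambda\cdot q\ge0$.

Let $z=z[v,\theta]$ solve $\dot z_t=f'[t](v_t,z_t,\theta)$, $z_0=\theta y^0_\theta$. Define the vector-valued quadratic forms

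$$Q(v,\theta)=\frac12\Big\{\theta^2P_0y^0_{\theta\theta}+\Psi''(z_T,\theta)^2+\int_0^TP_t\big(f''[t](v_t,z_t,\theta)^2-f_{uu}[t]v_t^2\big)dt\Big\},$$

$$W(v,\theta)=\int_0^Tq(t,v_t)\,dt+Q(v,\theta).$$

Let $D(\theta)=\{v\in L^2:Av+\theta\tilde c\in\mathcal K\}$. The set $D(0)$ is the **critical cone**. The **strong second-order sufficient condition** asks for $\alpha>0$ such that:

**(S1)** Some $\bar\lambda\in S$ satisfies $\bar\lambda\cdot h(t,w)\ge\alpha|w|^2$.

**(S2)** For all $v\in D(0)$, $\ \max_{\lambda\in S}\lambda\cdot W(v,0)\ge\alpha\|v\|_2^2$.

These follow from the conditions of [3]. There, (S2) is required for relaxed directions, and (S1) appears in the integral form $\max_{\lambda\in S}\iint\lambda\cdot h\,d\mu\ge\alpha\|\mu\|^2$. The minimax theorem provides one $\bar\lambda$ valid for all $\mu$, which gives (S1).

Finally, set

$$V_2=\min_{v\in D(1)}\ \max_{\lambda\in S}\ \lambda\cdot W(v,1).$$

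The minimum is attained by Lemma 9. This is the coefficient of $\theta^2$ found in [3]. Indeed, $D(1)$ is the set of classical solutions of the standard linearized problem. Relaxed directions do not lower the minimum, because $\lambda\cdot q$ is convex.

### 1.5 Results

**Theorem 1 (Remainder).** *Let the data have regularity $k\in(2,4]$, and assume* (Q), (S1), (S2). *For every sufficiently small $\eta>0$, we have $V(0)=\phi(\bar y_T,0)$ and, as $\theta\downarrow0$,*

$$V(\theta)=V(0)+\theta V_1+\theta^2V_2+O(\theta^\gamma).$$

**Theorem 2 (Sharpness).** *There are problems satisfying* (Q), (S1), (S2) *and $V(0)=V_1=V_2=0$, of each of the following kinds.*

1. *For any given $k\in(2,4]$: the data have regularity $k$, and $V(\theta)\ge\theta^\gamma/4$ for small $\theta$.*
2. *The data are polynomial, and $\liminf_{\theta\downarrow0}V(\theta)/\theta^3<\limsup_{\theta\downarrow0}V(\theta)/\theta^3$.*

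The next result uses no sufficient condition.

**Theorem 3 (Meaning of the necessary conditions).** *Let the data have regularity $k\in(2,4]$. Assume* (Q) *and that $\bar u$ is Lipschitz. The following are equivalent.*

1. *$\Lambda\neq\emptyset$, and $\max_{\lambda\in\Lambda}\lambda\cdot W(v,0)\ge0$ for all $v\in D(0)$.*
2. *There is $C$ such that $\phi(y_T[\mu,0],0)\ge\phi(\bar y_T,0)-C\|\mu\|^\gamma$ whenever $\|\mu\|$ is small enough and $\Phi(y_T[\mu,0],0)\in K$.*

For $k<4$, we do not claim that the exponent in Theorem 3 is optimal.

**Corollary 4.** *Let the data have regularity $k\in(2,4]$. Assume* (Q), *and assume* (S1), (S2) *with $\Lambda$ in place of $S$. For small $\eta$,*

$$V(\theta)=V(0)+\theta\min_{v\in D(0)}\max_{\lambda\in\Lambda}\lambda\cdot\big(c+W(v,0)\big)+O(\theta^{\gamma/2}).$$

*Proof.* Replace $\theta$ by $\theta^2$ in the data. Then $c$, $S$, $D(1)$ and $W(v,1)$ become $0$, $\Lambda$, $D(0)$ and $c+W(v,0)$. Apply Theorem 1. ∎

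### 1.6 Motivations

For a finite-dimensional program under the analogous assumptions, the method of [4] gives a remainder $O(\theta^3)$ for $C^{2,1}$ data. For polynomial data the value function is semialgebraic, so a third-order coefficient exists. Theorem 2 shows that both facts fail here. Examples of optimal cost functions that are not subanalytic go back to [10]; ours satisfies the strong sufficient condition.

With a unique multiplier, strict complementarity and coercivity, control problems can be treated by the implicit function theorem [11]. Here (S1) concerns only one multiplier. Those which determine $V_2$ may have a singular Legendre matrix, or a Hamiltonian with several minimizers. Perturbed controls are then small only in $L^2$, and this norm gives no cubic bound on $\iint|w|^3d\mu$.

The decomposition principle of [2], used in [3], deals with this up to an error $o(\|\mu\|^2)$. Necessary conditions of the type appearing in Theorem 3 are known for more general problems [1, 9, 12]. We know of no earlier rate in the present setting, for either the expansion or the converse of these conditions.

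## 2 Methodology

We slow down time where the control deviation is large, and reduce the deviation in the same proportion. This hardly changes $A$ and $Q$, but it decreases the Legendre term $\lambda\cdot q$ for all Pontryagin multipliers at once. Since $\lambda\cdot h\geq0$, this gain absorbs the cubic Taylor term.

From now on (Q) holds and $\bar u$ is Lipschitz. The latter follows from (S1). To see this, set $H_t(u)=\bar\lambda\cdot P_tf(u,\bar y_t,0)$ and add the inequalities (S1) at two times $t,t'$ outside a null set:

$$2\alpha|\bar u_t-\bar u_{t'}|^2\le(H_t-H_{t'})(\bar u_{t'})-(H_t-H_{t'})(\bar u_t)\le C|t-t'|\,|\bar u_t-\bar u_{t'}|.$$

Consequently $b$ is Lipschitz, $f''[t]$ is $\kappa$-Hölder, and our pointwise inequalities hold for every $t$. For $|w|,|w'|\le2R$, Taylor's formula gives

$$|g(t,w)|\le C|w|^2,\qquad |g(t,w)-g(t',w')|\le C|t-t'|^\kappa|w|^2+C(|w|+|w'|)|w-w'|. \tag{2}$$

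### 2.1 Scales

With a small $\varepsilon>0$ we associate an **amplitude** $a$, a **duration** $\ell$ and a **relative error** $\rho$:

$$a=\varepsilon^{2/\max(k,3)},\qquad \ell=\varepsilon^2/a^2,\qquad \rho=a^{k-2}=\ell^\kappa .$$

Then $\varepsilon\le\ell\le\rho\le1$, $\ \varepsilon^\kappa\le\rho$ and $\varepsilon^2\rho=\varepsilon^\gamma$. We always take $\varepsilon$ so small that $a<r_0$.

### 2.2 Expansion of the end-point map

**Lemma 5.** *If $\|\mu\|=O(\varepsilon)$ and $\theta=O(\varepsilon)$, then*

$$G(\mu,\theta)=\theta c+A\hat\mu+\iint g\,d\mu+Q(\hat\mu,\theta)+O(\varepsilon^{2+\kappa}).$$

*Proof.* Let $y=y[\mu,\theta]$ and $\delta y=y-\bar y$. By Gronwall's lemma, $\|\delta y\|_\infty=O(\varepsilon)$ and $\|\delta y-z[\hat\mu,\theta]\|_\infty=O(\varepsilon^2)$. Differentiating $P_t\delta y_t$ gives

$$\Psi_y\delta y_T=P_0\delta y_0+\iint h\,d\mu+\iint P_t\big[f(\bar u_t+w,y_t,\theta)-f(\bar u_t+w,\bar y_t,0)-f_y[t]\delta y_t\big]d\mu. \tag{3}$$

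Expand the bracket in $(\delta y_t,\theta)$, and then its coefficients in $w$. It equals

$$\theta f_\theta[t]+\tfrac12\big(f''[t](w,\delta y_t,\theta)^2-f_{uu}[t]w^2\big)+O\big(\varepsilon|w|^{1+\kappa}+\varepsilon^2|w|^\kappa+\varepsilon^{2+\kappa}\big).$$

Since $1+\kappa\le2$, the error integrates to $O(\varepsilon^{2+\kappa})$. The other terms are affine in $w$, so their integral depends only on $\hat\mu$. It remains to expand $\Psi$ and $y^0$ to second order, and to replace $\delta y$ by $z[\hat\mu,\theta]$ in the quadratic terms. This replacement costs $O(\varepsilon^3)$. ∎

### 2.3 Inequalities for nonnegative functions

The odd Taylor terms of a nonnegative function are controlled by the even ones. This idea is due to Glaeser [7], and Fefferman and Phong [6] used it with four derivatives. We need the following form.

**Lemma 6.** *Let $F(w)=\zeta\cdot g(t,w)+\beta|w|^2$ be nonnegative on $U_t$, and let $F_2(w)=\zeta\cdot q(t,w)+\beta|w|^2$. With $s=|w|^2/a^2$, we have*

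$$\frac{F_2(w)}{1+s}\le F(w)+C\rho|w|^2\qquad(w\in U_t), \tag{4}$$

$$(1+s)\,F\Big(\frac w{1+s}\Big)\le F_2(w)+C\rho|w|^2\qquad(w\in\mathbb R^m), \tag{5}$$

$$F(w)\le2F_2(w)+C\rho|w|^2\qquad(|w|\le a). \tag{6}$$

*The constant is uniform in $t$, in $\varepsilon$, and in $(\zeta,\beta)$ in a bounded set.*

*Proof.* Note that $F_2\ge0$. We first show that, for $r\in(0,1]$ and $w\in U_t$,

$$|F(w)-F_2(w)|\le rF_2(w)+Cr^{-(k-3)_+}|w|^k. \tag{7}$$

For $k\le3$ this is Taylor's formula. For $k>3$, write $F=F_2+F_3+O(|w|^k)$, where $F_3$ is a cubic form. If $|w|\le rr_0$, the two inequalities $F(\pm w/r)\ge0$ give

$$|F_3(w)|\le rF_2(w)+Cr^{3-k}|w|^k .$$

If $|w|>rr_0$, then $|F_3(w)|\le C|w|^3\le Cr^{3-k}|w|^k$. This proves (7).

Suppose $0<|w|\le a$ and $r\in[s/2,1]$. We have $|w|^k=s^{(k-2)/2}\rho|w|^2$, and $(k-2)/2\ge(k-3)_+$ because $k\le4$. Hence (7) gives

$$|F(w)-F_2(w)|\le rF_2(w)+C\rho|w|^2. \tag{8}$$

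The choice $r=1$ yields (6), and $r=s/(1+s)$ yields (4) for $|w|\le a$.

For $|w|>a$, use (7) with $r=1/2$ to get $F_2(w)\le2F(w)+C|w|^k$. Divide by $1+s\ge2$, and note that $|w|^k/s\le\rho|w|^2$. This completes (4).

Finally, $\tilde w=w/(1+s)$ satisfies $|\tilde w|\le a/2$. Apply (8) to $\tilde w$ with $r=|\tilde w|^2/a^2\le s$:

$$F(\tilde w)\le(1+s)F_2(\tilde w)+C\rho|\tilde w|^2 .$$

Multiplying by $1+s$ gives (5). ∎

### 2.4 Change of time

Changes of time are a classical way of proving Pontryagin's principle [5]. We use them to estimate a remainder. Given $s\in L^1(0,T)$ with $s\ge0$ and $\int s=O(\ell)$, put

$$\chi=\frac T{T+\int_0^Ts},\qquad\tau(t)=\chi\int_0^t(1+s_{t'})\,dt'.$$

Then $\tau$ is an absolutely continuous increasing bijection of $[0,T]$ with a Lipschitz inverse. Moreover $\chi=1+O(\ell)$ and $\tau(t)=t+O(\ell)$. For $v\in L^1$, define $v^\tau$ by

$$v^\tau_{\tau(t)}\,\tau'(t)=v_t .$$

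Note that $\|v^\tau\|_1=\|v\|_1$.

**Lemma 7.** *The form $Q$ is bounded on $L^1\times\mathbb R$, and*

$$|Av^\tau-Av|\le C\ell\|v\|_1,\qquad|Q(v^\tau,\theta)-Q(v,\theta)|\le C\rho\,(\|v\|_1+\theta)^2 .$$

*Proof.* We have $Av^\tau=\int b(\tau(t))v_t\,dt$, and $b$ is Lipschitz. Next, the variation of constants formula gives

$$Q(v,\theta)=\theta^2Q_0+\theta\int_0^TQ_1(t)v_t\,dt+\int_0^T\!\!\int_0^tQ_2(t,t')(v_t,v_{t'})\,dt'dt .$$

Here $Q_1$ is $\kappa$-Hölder on $[0,T]$, and $Q_2$ is $\kappa$-Hölder on the triangle $t'\le t$. Since $\tau$ is increasing, $Q(v^\tau,\theta)$ is given by the same formula with kernels $Q_1(\tau(t))$ and $Q_2(\tau(t),\tau(t'))$. These differ from the original kernels by $O(\ell^\kappa)=O(\rho)$. ∎

### 2.5 Regularity of the constraints

The next lemma is a version of the metric regularity theorem of [3]. We include a proof that covers all our regularity classes.

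**Lemma 8.** *Let $\|\mu\|+\theta$ be small, and let $\Delta=\operatorname{dist}(\Phi(y_T[\mu,\theta],\theta),K)$. There is a relaxed control $\mu'$ satisfying the final-state constraint, with*

$$\|y[\mu',\theta]-y[\mu,\theta]\|_\infty\le C\Delta,\qquad\|\mu'\|^2\le\|\mu\|^2+C\Delta .$$

*Proof.* Let $n_1,\dots,n_{2N}$ be the basis vectors of $\mathbb R^N$ and their opposites. By (Q), there are $r_j\ge0$ and $x_j=\iint h^\Phi d\mu^j$ with $n_j+r_jx_j\in K$. Put $\Gamma_j(x)=r_j(n_j\cdot x)_+$. Then $x+\sum_j\Gamma_j(x)x_j\in K$ and $|\Gamma(x)|\le C_0|x|$.

Write the constraint value of $\mu$ as $x_K+x$, with $x_K\in K$ and $|x|=\Delta$. For small $p\in\mathbb R_+^{2N}$, consider the mixture $(1-\sum p_j)\mu+\sum p_j\mu^j$. By linearization of the state equation, its constraint value is

$$x_K+x+\sum_jp_jx_j+e(p),$$

where $e$ is continuous and $|e(p)|\le C|p|(|p|+\|\mu\|+\theta)$. Thus $p\mapsto\Gamma(x+e(p))$ maps $\{p\ge0:|p|\le2C_0\Delta\}$ into itself. A Brouwer fixed point gives $\mu'$. ∎

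Hoffman's lemma [8] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. The constant is independent of their right-hand sides. Applying it in $E$, and using the right inverse of $A$, we obtain

$$\operatorname{dist}_{L^2}(v,D(\theta))\le C\operatorname{dist}(Av+\theta\tilde c,\mathcal K)\qquad\text{whenever }D(\theta)\ne\emptyset. \tag{9}$$

**Lemma 9.** *Assume* (S1) *and* (S2). *Then $D(\theta)\neq\emptyset$ for all $\theta\geq0$,*

$$\max_{\lambda\in S}\lambda\cdot W(v,\theta)\ge\tfrac\alpha2\|v\|_2^2-C\theta^2\qquad(v\in D(\theta)), \tag{10}$$

*and the minimum defining $V_2$ is attained.*

*Proof.* Suppose that $\tilde c$ is not in the polyhedral cone $\mathcal K+E$. Then some $\zeta\in\mathcal K^\circ\cap E^\perp$ has $\zeta\cdot\tilde c>0$. By (2) and (S1), $\lambda=(\bar\lambda+r\zeta)/(1+r\zeta_0)$ belongs to $\Lambda$ for small $r>0$. But $\lambda\cdot c>V_1$, a contradiction. So $D(\theta)\ne\emptyset$.

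By (9), every $v\in D(\theta)$ lies within $C\theta$ of $D(0)$. Thus (10) follows from (S2) and Young's inequality.

The map $v\mapsto z[v,1]$ is compact from $L^2$ to $C^0$, so $Q(\cdot,1)$ is weakly sequentially continuous. Also, $\lambda\cdot q$ is convex for $\lambda\in S$. The function to be minimized is therefore weakly lower semicontinuous, and it is coercive on the closed convex set $D(1)$. ∎

## 3 Upper estimate

In this section (S1) and (S2) hold, and the scales are those of $\varepsilon=\theta$. Fix a minimizer $v$ in the definition of $V_2$. Put

$$x_1=Av+\tilde c\in\mathcal K,\qquad\mathcal T=\mathcal K+E-\mathbb R_+x_1 .$$

The cone $\mathcal T$ is finitely generated, and

$$\mathcal T^\circ=\{\zeta\in\mathcal K^\circ\cap E^\perp:\zeta\cdot\tilde c=0\},\qquad S=\{\zeta\in\mathcal T^\circ:\zeta_0=1,\ \zeta\cdot g\ge0\}. \tag{11}$$

### 3.1 Short oscillations with zero mean

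The second-order correction of the final state can be produced within a time $O(\ell)$, by an oscillation with zero mean.

**Lemma 10.** *Let $x\in\mathbb R^{1+N}$ satisfy $|x|\le C_0\theta^2$, and $\lambda\cdot x\le C_0\theta^2\rho$ for all $\lambda\in S$. There is a measurable family $\sigma$ of finite nonnegative measures $\sigma_t$ on $U_t$ such that $\int w\,d\sigma_t=0$ and*

$$\int_0^T\sigma_t(U_t)\,dt=O(\ell),\qquad\iint|w|^2d\sigma=O(\theta^2),\qquad\operatorname{dist}\Big(x+\iint g\,d\sigma,\mathcal T\Big)=O(\theta^2\rho).$$

*Proof.* For $\zeta\in\mathcal T^\circ$ with $|\zeta|\le1$, let $\beta$ be the least nonnegative number such that $\zeta\cdot g+\beta|w|^2\ge0$. By (2), $\beta$ is bounded. By (11) and (S1), $\zeta+\alpha^{-1}(\beta+\rho)\bar\lambda$ is a bounded positive multiple of an element of $S$. Hence

$$\zeta\cdot x\le C_1\theta^2(\rho+\beta), \tag{12}$$

with $C_1$ independent of $\zeta$ and $\theta$.

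Let $\Sigma$ be the convex set of families $\sigma$ with zero mean at each time, total mass at most $6C_1\ell$, and $\iint|w|^2d\sigma\le2C_1\theta^2$. The vectors $\iint g\,d\sigma$ form a bounded convex set. By the finite-dimensional minimax theorem,

$$\inf_{\sigma\in\Sigma}\operatorname{dist}\Big(x+\iint g\,d\sigma,\mathcal T\Big)=\max_{\zeta\in\mathcal T^\circ,\,|\zeta|\le1}\ \inf_{\sigma\in\Sigma}\ \zeta\cdot\Big(x+\iint g\,d\sigma\Big).$$

We fix $\zeta$ and bound the last infimum by $C\theta^2\rho$. If $\beta=0$, take $\sigma=0$.

Otherwise, by minimality of $\beta$, there are $t_0$ and a nonzero $w_0$ in the interior of $U_{t_0}$ such that

$$F(w_0)\le\rho|w_0|^2,\qquad\text{where }F=\zeta\cdot g(t_0,\cdot)+\beta|\cdot|^2\ge0 .$$

Put $s=|w_0|^2/a^2$. By (4), $F_2(w_0)\le C(1+s)\rho|w_0|^2$. We define a measure $\pi$ as follows.

- ▷ If $s<1$, let $w_1=aw_0/|w_0|$ and $\pi=\delta_{w_1}+\delta_{-w_1}$. By (6), $F(\pm w_1)\le C\rho a^2$.
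- ▷ If $s\ge1$, let $w_1=-w_0/(1+s)$ and $\pi=\delta_{w_0}+(1+s)\delta_{w_1}$. By (6), $(1+s)F(w_1)\le C\rho|w_0|^2$.

In both cases $\pi$ has zero mean and is supported in the interior of $U_{t_0}$. Moreover, for a uniform constant $C_2$,

$$\pi(\mathbb R^m)\le\frac3{a^2}\int|w|^2d\pi,\qquad\int F\,d\pi\le C_2\rho\int|w|^2d\pi .$$

If $\beta\le2C_2\rho$, then $\sigma=0$ again suffices, by (12). If $\beta>2C_2\rho$, then

$$\int\zeta\cdot g(t,w)\,d\pi<-\frac\beta2\int|w|^2d\pi$$

holds at $t=t_0$. It therefore holds on a nontrivial interval $I$ containing $t_0$, on which $\pi$ is also supported in $U_t$.

Let $\sigma_t$ be a constant multiple of $\mathbf 1_I(t)\pi$, normalized by $\iint|w|^2d\sigma=2C_1\theta^2$. Its total mass is at most $6C_1\theta^2/a^2=6C_1\ell$, so $\sigma\in\Sigma$. By (12), $\zeta\cdot(x+\iint g\,d\sigma)\le C_1\theta^2\rho$. ∎

### 3.2 Construction of a feasible control

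**Proposition 11.** *Under the assumptions of Theorem 1, $V(\theta)\le\theta V_1+\theta^2V_2+O(\theta^\gamma)$.*

*Proof.* Put $s_t=\theta^2|v_t|^2/a^2$ and $w_t=\theta v_t/(1+s_t)$. Then $\int s=O(\ell)$ and $|w_t|\le a/2$. Let

$$x=\int_0^T(1+s_t)g(t,w_t)\,dt+\theta^2Q(v,1)-\theta^2V_2e_0 .$$

By (2), $|x|=O(\theta^2)$. By (5), for $\lambda\in S$,

$$\lambda\cdot x\le\theta^2\big(\lambda\cdot W(v,1)-V_2\big)+C\theta^2\rho\le C\theta^2\rho .$$

Take $\sigma$ from Lemma 10. Since $\mathcal T$ is finitely generated, there are $x_2\in\mathcal K$, $e\in E$ and $r\ge0$, all of size $O(\theta^2)$, such that

$$x+\iint g\,d\sigma=x_2-e-rx_1+O(\theta^2\rho). \tag{13}$$

Consider the measures $\tilde\sigma_t=(1+s_t)\delta_{w_t}+\sigma_t$. They satisfy $\int w\,d\tilde\sigma_t=\theta v_t$ and $\iint|w|^2d\tilde\sigma=O(\theta^2)$. Their masses are $1+\tilde s_t$, with $\tilde s\ge0$ and $\int\tilde s=O(\ell)$.

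We convert the excess mass into time. Let $\tau$ and $\chi$ be associated with $\tilde s$ as in Section 2.4. Define $\mu_{\tau(t)}$ as the image of the probability $\tilde\sigma_t/(1+\tilde s_t)$ under the map

$$w\longmapsto(1-L\ell)w+j_{\tau(t)},$$

where the constant $L$ and the function $j\in L^\infty$ are to be chosen. Then

$$\hat\mu=(1-L\ell)\chi\,\theta v^\tau+j .$$

By Lemma 7 and the right inverse of $A$, for any fixed $L$ we can choose $j$ such that

$$A\hat\mu=\theta Av+e,\qquad\|j\|_\infty=O(\theta\ell).$$

For $w\in U_t$, the Lipschitz continuity of $\bar u$ gives

$$|\bar u_{\tau(t)}+(1-L\ell)w+j_{\tau(t)}|\le(1-L\ell)R+L\ell(R-r_0)+C_3\ell+\|j\|_\infty,$$

with $C_3$ independent of $L$. Fix $L=(C_3+1)/r_0$. For small $\theta$ the right-hand side is at most $R$, so $\mu$ is a relaxed control. It satisfies $\|\mu\|=O(\theta)$.

A change of variables and (2) give

$$\iint g\,d\mu=\chi\iint g\big(\tau(t),(1-L\ell)w+j_{\tau(t)}\big)\,d\tilde\sigma=\iint g\,d\tilde\sigma+O(\theta^2\rho).$$

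Lemma 7 gives $Q(\hat\mu,\theta)=\theta^2Q(v,1)+O(\theta^2\rho)$. Inserting these relations and (13) in Lemma 5, we find

$$G(\mu,\theta)=(\theta V_1+\theta^2V_2)e_0+(\theta-r)x_1+x_2+O(\theta^2\rho).$$

For small $\theta$, $(\theta-r)x_1+x_2\in\mathcal K$. Thus the cost of $\mu$ is at most $\theta V_1+\theta^2V_2+O(\theta^2\rho)$, and its constraint violation is $O(\theta^2\rho)$. Lemma 8 removes the violation at an additional cost $O(\theta^2\rho)$. The resulting trajectory is within $O(\theta)$ of $\bar y$, hence within $\eta$ for small $\theta$. ∎

## 4 Lower estimate

### 4.1 Comparison with the quadratic model

The following statement does not use (S1) or (S2).

**Proposition 12.** *Let $\|\mu\|\le\varepsilon$ and $0\le\theta\le\varepsilon$, with $\varepsilon$ small. There is $v\in L^2$ with $\|v\|_2=O(\varepsilon)$ and $\|v\|_1=\|\hat\mu\|_1$ such that*

$$G(\mu,\theta)=\theta c+Av+O(\varepsilon\ell), \tag{14}$$

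$$\lambda\cdot G(\mu,\theta)\ge\theta\,\lambda\cdot c+\lambda\cdot W(v,\theta)-C\varepsilon^2\rho\qquad\text{for all }\lambda\in\Lambda. \tag{15}$$

*Proof.* Put $s_t=a^{-2}\int|w|^2d\mu_t$, so that $\int s\le\ell$. Let $\tau$ be the associated change of time, and let $v=\hat\mu^\tau$. Then

$$\|v\|_2^2=\int_0^T\frac{|\hat\mu_t|^2}{\tau'(t)}\,dt=O(\varepsilon^2).$$

Lemmas 5 and 7 give (14), as well as $Q(v,\theta)=Q(\hat\mu,\theta)+O(\varepsilon^2\rho)$.

Let $\lambda\in\Lambda$. The square root of $\lambda\cdot q(t,\cdot)$ is a seminorm. The Jensen and Cauchy–Schwarz inequalities, followed by (4), yield

$$\frac{\lambda\cdot q(t,\hat\mu_t)}{1+s_t}\le\int\frac{\lambda\cdot q(t,w)}{1+|w|^2/a^2}\,d\mu_t\le\int\big(\lambda\cdot g(t,w)+C\rho|w|^2\big)d\mu_t .$$

The coefficients of $q$ are $\kappa$-Hölder in time. Therefore

$$\int_0^T\lambda\cdot q(t,v_t)\,dt=\int_0^T\frac{\lambda\cdot q(\tau(t),\hat\mu_t)}{\chi(1+s_t)}\,dt\le\iint\lambda\cdot g\,d\mu+C\varepsilon^2\rho .$$

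Since $\lambda\cdot A\hat\mu=0$, Lemma 5 gives (15). The constants are uniform because $\Lambda$ is bounded. ∎

### 4.2 Proof of Theorem 1

By Proposition 11, only the lower estimate remains. It suffices to consider a control $\mu$ that is feasible for $V(\theta)$ and satisfies

$$G_0(\mu,\theta)\le\theta V_1+\theta^2V_2 .$$

Feasibility gives $G_0\ge\lambda\cdot G$ for all $\lambda\in\Lambda$.

By the identity (3), $G(\mu,\theta)=\iint h\,d\mu+O(\eta+\theta)$. Multiplying by $\bar\lambda$ gives $\alpha\|\mu\|^2\le C(\eta+\theta)$. Hence $\varepsilon:=\|\mu\|+\theta$ is as small as we wish when $\eta$ and $\theta$ are small. We may assume $\varepsilon>0$, and we use the scales of this $\varepsilon$. The constants below do not depend on $\eta$.

Take $v$ from Proposition 12. The vector $G-\theta V_1e_0$ lies within $O(\theta^2)$ of $\mathcal K$. By (14) and (9), there is $v'\in D(\theta)$ with $\|v-v'\|_2=O(\varepsilon\ell)$. Then (15) gives

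$$\theta^2V_2\ \ge\ G_0(\mu,\theta)-\theta V_1\ \ge\ \max_{\lambda\in S}\lambda\cdot W(v',\theta)-C\varepsilon^2\rho. \tag{16}$$

By (10), $\|v'\|_2^2\le C(\theta^2+\varepsilon^2\rho)$. The same bound follows for $\|v\|_1^2=\|\hat\mu\|_1^2$.

Now multiply the expansion of Lemma 5 by $\bar\lambda$, and use the boundedness of $Q$ on $L^1\times\mathbb R$:

$$\theta^2V_2\ge\alpha\|\mu\|^2-C(\|\hat\mu\|_1+\theta)^2-C\varepsilon^2\rho .$$

It follows that $\varepsilon^2\le C\theta^2+C\varepsilon^2\rho$. Since $\rho$ is small, $\varepsilon\le C\theta$.

For $\theta=0$, this shows that the reference control is the only feasible control with $G_0\le0$. Thus $V(0)=0$. For $\theta>0$, we have $v'/\theta\in D(1)$, so the maximum in (16) is at least $\theta^2V_2$. Therefore

$$G_0(\mu,\theta)\ge\theta V_1+\theta^2V_2-C\theta^\gamma .\qquad∎$$

### 4.3 Proof of Theorem 3

*1 implies 2.* Let $\mu$ satisfy the final-state constraint, with $G_0(\mu,0)\le0$ and $\varepsilon=\|\mu\|>0$ small. Then $G(\mu,0)\in\mathcal K$. Take $v$ from Proposition 12. By (14) and (9), it lies within $O(\varepsilon\ell)$ of some $v'\in D(0)$. By (15),

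$$G_0(\mu,0)\ge\max_{\lambda\in\Lambda}\lambda\cdot W(v',0)-C\varepsilon^\gamma\ge-C\varepsilon^\gamma .$$

*2 implies 1.* This is the usual separation argument, as in [1]. Let $v\in D(0)\cap L^\infty$ and $\beta>0$. For $r\ge0$ and a relaxed control $\mu$, put $\mu^\varepsilon_t=(1-r\varepsilon^2)\delta_{\varepsilon v_t}+r\varepsilon^2\mu_t$. Then $\|\mu^\varepsilon\|=O(\varepsilon)$, and Lemma 5 gives

$$G(\mu^\varepsilon,0)=\varepsilon Av+\varepsilon^2\Big(W(v,0)+r\iint h\,d\mu\Big)+o(\varepsilon^2).$$

Suppose that $W(v,0)+\beta e_0$ belongs to the closure of the convex cone $\mathcal K-\{r\iint h\,d\mu\}$, where $r$ and $\mu$ vary. For any $\beta'>0$, we can then choose $r$ and $\mu$ so that $G(\mu^\varepsilon,0)+\beta\varepsilon^2e_0$ lies within $\beta'\varepsilon^2$ of $\mathcal K$ for small $\varepsilon$. If $\beta'$ is small enough, Lemma 8 gives feasible controls of norm $O(\varepsilon)$ and cost at most $-\beta\varepsilon^2/2$. This contradicts statement 2, since $\gamma>2$.

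By separation, there is therefore $\zeta\in\mathcal K^\circ$ with $\zeta\cdot h\ge0$ and $\zeta\cdot(W(v,0)+\beta e_0)>0$. By (1), $\zeta_0>0$. Hence $\Lambda\ne\emptyset$ and $\max_{\lambda\in\Lambda}\lambda\cdot W(v,0)>-\beta$.

Let $\beta\downarrow0$. To conclude, note that bounded directions are dense in $D(0)$: truncate $v$, and restore $Av$ with the right inverse of $A$. ∎

## 5 Sharpness of the estimates

We prove Theorem 2. In both examples, $T=R=1$ and $\bar u=0$. Time and the integrals that appear are treated as state variables.

### 5.1 Optimality of the exponent

For scalar $u$, let

$$F(t,u)=\begin{cases}u^2(t^2+u^2)^{(k-2)/2}&\text{if }2<k<3,\\ tu^2+|u|^k&\text{if }3\le k\le4.\end{cases}$$

This function has regularity $k$. In the first case, this holds because it is homogeneous of degree $k$ and smooth away from the origin. For $t\geq0$ we have $F(t,u)\ge u^2\max(t^\kappa,|u|^{k-2})$. Consider

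$$\operatorname{Min}\int_0^1\big(F(t,u_1)+u_2^2\big)dt\quad\text{s.t. }\int_0^1(u_1^2-u_2^2)\,dt-\theta^2=0 .$$

Condition (Q) holds, $c=0$, and $S=\Lambda=\{1\}\times[0,1]$. The multiplier $(1,\frac12)$ gives (S1) and (S2). Moreover,

$$\lambda\cdot W(v,1)=\int_0^1\big((t^\kappa+\lambda_1)v_1^2+(1-\lambda_1)v_2^2\big)dt-\lambda_1 .$$

Taking $\lambda_1=0$ gives $V_2\ge0$, and taking $v=0$ gives $V_2\le0$. Hence $V(0)=V_1=V_2=0$.

Use the scales of $\varepsilon=\theta$. A feasible $\mu$ satisfies $\iint u_1^2\,d\mu\ge\theta^2$. The region $\{t\le\ell/2,\ |u_1|\le a\}$ contributes at most $a^2\ell/2=\theta^2/2$ to this integral. Outside this region, $F(t,u_1)\ge\rho u_1^2/2$. Therefore

$$V(\theta)\ge\theta^2\rho/4=\theta^\gamma/4 .\qquad∎$$

This problem depends only on $\theta^2$, so the exponent in Corollary 4 is also optimal.

### 5.2 A polynomial problem without a third-order expansion

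**The problem.** Let $\omega=1/100$, and write all functions in terms of $x=1-t$. For $v\in L^2(0,1;\mathbb R^4)$, define

$$Z(x)=\frac1{1+i\omega}-\int_x^1(v_1+iv_2),\qquad X=\int_0^1v_3,\qquad Y=\int_0^1v_4,$$

$$I=\int_0^1|xZ'-(1+i\omega)Z|^2dx,\qquad J=\int_0^1\big(\cos^2(\omega\log x)-v_1^2\big)dx,$$

and set

$$(M_1,\dots,M_6)=\big(\theta-XY,\ \ I,\ \ Y-X^2,\ \ X^2-Y,\ \ X-J,\ \ \|v\|_2^2-2\big).$$

The control is $u=(u_0,\dots,u_4)$, with $(u_1,\dots,u_4)=\theta v$. The problem is

$$\operatorname{Min}\int_0^1(u_0+u_0^2)\quad\text{s.t. }\ \theta^2M_j-\int_0^1u_0\le0,\quad j=1,\dots,6 .$$

Written in terms of $u$, it has polynomial data and makes sense at $\theta=0$. Indeed, the state $\theta Z$ starts at $\theta/(1+i\omega)$ and has time derivative $-(u_1+iu_2)$. The integral of $\cos^2(\omega\log x)$ is a constant. Thus each $\theta^2M_j$ is a polynomial in $\theta$ and in integrals of polynomials of $(x,u,\theta Z)$, taken in real coordinates.

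**The assumptions.** A positive constant $u_0$ strictly decreases all the constraints, so (Q) holds. Along $u=0$ the cost and the constraints are $O(\theta^2)$, so $c=0$ and $S=\Lambda$. The multiplier $\bar\lambda=(1,0,0,0,0,0,1)$ satisfies $\bar\lambda\cdot h=|w|^2$ and $\bar\lambda\cdot W(\cdot,0)=\|\cdot\|_2^2$. This gives (S1) and (S2).

All the integrands are convex in $u$, and $Z,X,Y$ depend only on the mean control. By Jensen's inequality,

$$V(\theta)\ge\theta^2\inf_v\max_jM_j\ge0. \tag{17}$$

Let $Z^*(x)=x^{1+i\omega}/(1+i\omega)$, which corresponds to $v_1+iv_2=x^{i\omega}$. With $v_3=v_4=0$, this choice has $I=J=0$ and $\max_jM_j=\theta$. Hence $V(\theta)\le\theta^3+\theta^6$, and Theorem 1 gives $V(0)=V_1=V_2=0$.

**A Hardy inequality.** For any $v$, put $\psi=Z-Z^*$, so that $\psi(1)=0$. Integration by parts gives $\operatorname{Re}\int x\psi'\bar\psi=-\frac12\|\psi\|_2^2$. Thus

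$$\|\psi\|_2\le2\|x\psi'\|_2,\qquad\|x\psi'-\psi\|_2^2=\|x\psi'\|_2^2+2\|\psi\|_2^2 .$$

Since $I=\|x\psi'-\psi-i\omega\psi\|_2^2$, we obtain

$$\tfrac12\|x\psi'\|_2\le I^{1/2}\le4\|x\psi'\|_2. \tag{18}$$

We will also use

$$\int_0^r\sin^2\big(\omega\log(x/r)\big)dx\le\omega^2\int_0^r\log^2(x/r)\,dx=2\omega^2r. \tag{19}$$

**A first sequence.** Let $r\downarrow0$ along values with $\cos(\omega\log r)=1$, and take $\theta=6r^3$. Choose $v_1+iv_2=x^{i\omega}\mathbf 1_{x>r}$. By (18) and (19),

$$I\le\tfrac{16}3r^3=\tfrac89\theta,\qquad(1-2\omega^2)r\le J\le r .$$

Take the constants $v_3=J$ and $v_4=J^2$. Then $M_3=M_4=M_5=0$ and $M_6<0$. Since $J^3\ge\frac23r^3$, we also have $M_1=\theta-J^3\le\frac89\theta$.

With $u_0=\frac89\theta^3$, we obtain a feasible control of uniform norm $O(\theta)$. Hence

$$\liminf_{\theta\downarrow0}V(\theta)/\theta^3\le8/9 .$$

**A second sequence.** Let $r\downarrow0$ along values with $\cos(\omega\log r)=0$, and take $\theta=\omega^4r^3$. In (17), it suffices to consider $v$ with $\max_jM_j\le\theta$.

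We have $v_1=\cos(\omega\log x)+\operatorname{Re}\psi'$. Split $J$ at $x=r$, and use (19), the Cauchy–Schwarz inequality and (18):

$$J\le2\omega^2r+2\int_r^1|\psi'|\,dx\le2\omega^2r+2r^{-1/2}\|x\psi'\|_2\le2\omega^2r+4(\theta/r)^{1/2}=6\omega^2r .$$

Thus $X\le J+\theta\le7\omega^2r$. Also $|Y-X^2|\le\theta$, so $XY\le X^3+|X|\theta$. If $X\ge0$, this is at most $343\omega^2\theta+o(\theta)$. If $X<0$, it is at most $\theta^{3/2}$.

In both cases $M_1\ge(1-343\omega^2-o(1))\theta$, uniformly in $v$. By (17),

$$\limsup_{\theta\downarrow0}V(\theta)/\theta^3\ge1-343\omega^2>0.96>8/9 .\qquad∎$$
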